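\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\torus}{\RR^e/\RR\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\DeclareMathOperator{\tvol}{tvol}
\DeclareMathOperator{\tdet}{tdet}

\title{\textbf{Best-Fit Tropical Hyperplanes\\ and the Tropical Volume: a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tropical principal component analysis fits a tropical linear space to data by minimizing a sum of tropical distances. Yoshida, Zhang and Zhang solved this problem for a hyperplane and $e$ points in $\torus$: the minimum is the tropical volume of the points, and it is attained by a hyperplane spanned by $e-1$ of them. We give a short, self-contained proof of their theorem. The lower bound, originally obtained by induction and by perturbing an optimal hyperplane, follows from summing one inequality around a cycle.
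\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a data set in Euclidean space by the affine subspace of a prescribed dimension that lies nearest to it. Yoshida, Zhang and Zhang \cite{YZZ} carried this idea over to tropical geometry, with a view to data sets of phylogenetic trees. Their main theorem \cite[Theorem 3.3]{YZZ} concerns $e$ points in the tropical projective torus $\torus$. It identifies the least possible sum of distances from these points to a tropical hyperplane with the \emph{tropical volume} of \cite{DGJ}, and it shows that some $e-1$ of the points span an optimal hyperplane.

In this paper we prove that theorem directly from the definitions. The difficult half in \cite{YZZ} is the lower bound. We observe that any hyperplane, optimal or not, determines a map from $\{1,\dots,e\}$ to itself without fixed points. Such a map has a cycle, and the distances of the data points on that cycle already add up to at least the tropical volume.

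Section \ref{basics} fixes notation and computes the distance from a point to a tropical hyperplane. We then state and prove the theorem in Section \ref{bestfit}. Finally, in Section \ref{discussion}, we compare the argument with the original one and with related work on tropically singular matrices. No cited result is used in the proofs.

\section{Tropical basics}\label{basics}

We use the max-plus convention; see \cite{MS} for general background. Throughout, $e\ge 2$ and $[e]=\{1,\dots,e\}$. The \emph{tropical projective torus} is the quotient $\torus$, where $\mathbf 1=(1,\dots,1)$, and we represent its points by vectors in $\RR^e$. It carries the \emph{tropical metric}
\[
\dtr(x,y)=\max_{i,j\in[e]}\bigl((x_i-y_i)-(x_j-y_j)\bigr).
\]
For a real square matrix $M=(m_{ij})$, the \emph{weight} of a permutation $\sigma$ is $\sum_i m_{i,\sigma(i)}$. The \emph{tropical determinant} $\tdet M$ is the largest weight of a permutation.

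\begin{definition}
For $c\in\RR^e$, the \emph{tropical hyperplane} $\HH_c$ is the set of $x\in\torus$ for which $\max_j(x_j+c_j)$ is attained at two or more indices $j$. We write $\dtr(x,\HH_c)=\inf_{y\in\HH_c}\dtr(x,y)$.
\end{definition}

\begin{definition}\label{span}
Take $e-1$ points of $\torus$ as the rows of an $(e-1)\times e$ matrix, and let $c_j$ be the tropical determinant of the square matrix left after deleting column $j$. We call $\HH_c$ the hyperplane \emph{spanned} by these points.
\end{definition}

This is the Stiefel tropical linear space \cite{FR} of the matrix, as in \cite{YZZ}. We do not assume that it contains the $e-1$ points; this will come out of the proof of Lemma \ref{upper}.

The following formula is known. It is the hyperplane case of the Red Rule \cite[Theorem 15]{JSY}; see also \cite[Section 4]{AGQS}.

\begin{lemma}\label{distance}
The distance $\dtr(x,\HH_c)$ equals the largest coordinate of $x+c$ minus the second largest, where coordinates are counted with multiplicity.
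\end{lemma}

\begin{proof}
Call this difference $\delta$, and let $x_i+c_i$ be a largest coordinate. Lowering $x_i$ by $\delta$ gives a point of $\HH_c$ at distance $\delta$ from $x$. Conversely, every $y\in\HH_c$ has an index $j\ne i$ with $y_j+c_j\ge y_i+c_i$, and so
\[
\dtr(x,y)\ \ge\ (x_i-y_i)-(x_j-y_j)\ \ge\ (x_i+c_i)-(x_j+c_j)\ \ge\ \delta.\qedhere
\]
\end{proof}

\section{Best-fit tropical hyperplanes}\label{bestfit}

Let $D^{(1)},\dots,D^{(e)}$ be points of $\torus$, not necessarily distinct, and let $A=(a_{ij})$ be the matrix whose $i$th row is $D^{(i)}$. We write $w(\sigma)$ for the weight of $\sigma\in S_e$ in $A$. The \emph{cost} of a tropical hyperplane $\HH$ is
\[
d(\HH)=\sum_{i=1}^e\dtr(D^{(i)},\HH),
\]
and a \emph{best-fit} hyperplane is one of least cost. We compare the cost with an invariant introduced in \cite{DGJ}.

\begin{definition}
Let $\sigma\in S_e$ have the largest weight in $A$. The \emph{tropical volume} of the points is
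\[
\tvol A=w(\sigma)-\max_{\tau\ne\sigma}w(\tau).
\]
\end{definition}

\begin{theorem}[Yoshida, Zhang and Zhang]\label{main}
For any $e$ points in $\torus$,
\[
\min_{\HH}\, d(\HH)=\tvol A,
\]
where $\HH$ ranges over all tropical hyperplanes. Moreover, some $e-1$ of the points span a hyperplane attaining the minimum.
\end{theorem}

Reordering the points does not affect the statement, so we assume from now on that the identity has the largest weight in $A$. Thus
\begin{equation}\label{volume}
\tvol A=\min_{\tau\ne\id}\bigl(w(\id)-w(\tau)\bigr).
\end{equation}

We start with the upper bound. The choice of hyperplane and the expansion along a row are those of \cite[Lemma 3.4]{YZZ}. We combine them with the repeated-row argument familiar from Cramer's rule, whose tropical version is treated in \cite{RGST,AGG14}.

\begin{lemma}\label{upper}
Let $\rho$ attain the minimum in \eqref{volume}, and choose $k$ with $\rho(k)\ne k$. The hyperplane $\HH_c$ spanned by the points $D^{(i)}$ with $i\ne k$ satisfies $d(\HH_c)\le\tvol A$.
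\end{lemma}

\begin{proof}
For $x\in\RR^e$, let $w_x$ denote weights in the matrix obtained from $A$ by replacing row $k$ with $x$. By Definition \ref{span},
\[
x_j+c_j=\max\{w_x(\pi):\pi\in S_e,\ \pi(k)=j\}.
\]
Suppose that $\sigma$ maximizes $w_x$, and that $\tau\in S_e$ has $\tau(k)\ne\sigma(k)$. Then the largest coordinate of $x+c$ is $w_x(\sigma)$, in position $\sigma(k)$, while the coordinate in position $\tau(k)$ is at least $w_x(\tau)$. Lemma \ref{distance} gives
\[
\dtr(x,\HH_c)\le w_x(\sigma)-w_x(\tau).
\]
For $x=D^{(k)}$, take $\sigma=\id$ and $\tau=\rho$; the right side is $\tvol A$. For $x=D^{(i)}$ with $i\ne k$, take any maximizer $\sigma$, and obtain $\tau$ by exchanging the values $\sigma(i)$ and $\sigma(k)$. Rows $i$ and $k$ are now equal, so the right side is $0$.
\end{proof}

We now turn to the lower bound.

\begin{lemma}\label{lower}
Every tropical hyperplane $\HH_c$ satisfies $d(\HH_c)\ge\tvol A$.
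\end{lemma}

\begin{proof}
For each $i\in[e]$, let $f(i)$ be an index maximizing $a_{ij}+c_j$ among all $j\ne i$. Coordinate $i$ of $D^{(i)}+c$ is at most the largest coordinate, and coordinate $f(i)$ is at least the second largest. Hence, by Lemma \ref{distance},
\begin{equation}\label{row}
(a_{ii}+c_i)-(a_{i,f(i)}+c_{f(i)})\ \le\ \dtr(D^{(i)},\HH_c).
\end{equation}
Iterating $f$ on the finite set $[e]$ leads to a cycle $C$. Let $\tau$ be the permutation that agrees with $f$ on $C$ and fixes all other indices. Since $f$ has no fixed point, $\tau\ne\id$. Now sum \eqref{row} over $i\in C$. The terms involving $c$ cancel because $f$ permutes $C$, and with \eqref{volume} we get
\[
\tvol A\le w(\id)-w(\tau)=\sum_{i\in C}(a_{ii}-a_{i,f(i)})\le\sum_{i\in C}\dtr(D^{(i)},\HH_c)\le d(\HH_c).\qedhere
\]
\end{proof}

The hyperplane of Lemma \ref{upper} therefore has cost exactly $\tvol A$, and no hyperplane has a smaller cost. This completes the proof of Theorem \ref{main}.

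\begin{remark}
As in \cite[Definition 2.10]{YZZ}, our hyperplanes have real coefficients. Allowing $c_j=-\infty$ does not change the minimum. Indeed, $\HH_c$ meets $\torus$ only if at least two coefficients are finite, and in that case Lemma \ref{distance} holds with the same proof. Replacing each $-\infty$ by a sufficiently negative real number then preserves all $e$ distances.
\end{remark}

\begin{example}
We illustrate both lemmas on three points considered in \cite{YZZ}, ordered so that the identity has the largest weight:
\[
A=\begin{pmatrix}0&-2&-2\\ 0&2&-1\\ 0&-1&2\end{pmatrix}.
\]
The six weights are $4,0,0,-2,-3,-3$, so $\tvol A=4$. In Lemma \ref{upper} we may take $\rho=(1\,2)$ and $k=1$. The last two points span $\HH_c$ with $c=(4,2,2)$. The vectors $D^{(i)}+c$ are $(4,0,0)$, $(4,4,1)$ and $(4,1,4)$, so the distances are $4$, $0$ and $0$.

For the hyperplane with $c=(0,0,0)$, all three distances equal $2$. In Lemma \ref{lower} we may take $f(1)=2$ and $f(2)=f(3)=1$. The cycle is $C=\{1,2\}$, and its two points alone contribute $4$ to the cost.
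\end{example}

\section{Discussion}\label{discussion}

The only earlier proof of Theorem \ref{main} that we know is the one in \cite{YZZ}. There the lower bound \cite[Lemmas 3.6, 3.8 and 3.9]{YZZ} starts from an optimal hyperplane and proceeds by induction on $e$. It distinguishes two-way from multiple ties, and it perturbs the hyperplane until the cost can be compared with the difference of the weights of two permutations. Its last case also follows a chain of indices until it closes up, with each step justified by a perturbation. Lemma \ref{lower} avoids this by starting from the optimal permutation instead. Inequality \eqref{row} holds whether or not coordinate $i$ of $D^{(i)}+c$ is the largest, so nothing needs to be known about the hyperplane or its ties. Our upper bound is essentially the original one, arranged so that singular matrices need no separate treatment.

The case $\tvol A=0$ of the theorem is \cite[Lemma 5.1]{RGST}: the rows of $A$ lie on a tropical hyperplane exactly when at least two permutations attain $\tdet A$. That result is an ingredient in \cite{YZZ}, and here it is a consequence. Following off-diagonal maxima around a cycle is an established way to prove that a matrix is tropically singular; see Izhakian \cite[Lemmas 2.7 and 2.9]{I} and Izhakian and Rowen \cite[Theorem 6.4]{IR}. Likewise, the comparison of one coordinate with the largest of the others appears in the operator used by Akian, Gaubert and Guterman \cite{AGG12} to study tropical linear dependence. Our contribution is the observation that the cycle argument still applies when the points are off the hyperplane, where it gives the sharp bound on their total distance.

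For more than $e$ points, Akian, Gaubert, Qi and Saadi \cite{AGQS} minimize the largest distance to a hyperplane, and show that the optimum is the inner radius of the tropical convex hull of the points. For the sum of distances, Lemma \ref{lower} bounds the optimum from below by the tropical volume of any $e$ of the points. The largest of these bounds need not be attained \cite[Example 3.11]{YZZ}, and it would be interesting to find an exact formula in that setting.

\end{document}
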